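\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\winners}{\mathit{winners}}
\newcommand{\losers}{\mathit{losers}}
\newcommand{\final}{\mathit{final}}

\title{Pareto-Stable Matching with Indifferences:\\
Limiting Manipulation on Both Sides of the Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stable marriage and college admissions markets with
indifferences on both sides. When the colleges have gross substitutes
valuations, there is a polynomial-time Pareto-stable mechanism that is
group strategyproof for the students: deferred acceptance, with a
serial dictatorship of the colleges in each iteration. No stable
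mechanism is strategyproof for both sides. We prove that this mechanism
nevertheless limits manipulation by the second side. For stable
marriage, at every preference profile, a coalition whose members all
gain contains no man, and contains a woman who could do at least as well
alone. For college admissions, we allow arbitrary student preferences
and gross substitutes valuations, and suppose that each of the $n$
students is acquainted with each college independently with probability
at most $d/n<1$. The expected number of colleges with a profitable
misreport is then at most $d(1-d/n)^{-n}$, which is bounded for fixed
$d$. In this model, no weakly stable mechanism guarantees a vanishing
expected number of agents who can gain, and the mechanism of Domani\c{c},
Lam, and Plaxton with rank-based utilities can leave $\Omega(n)$ such
agents.
\end{abstract}

\section{Introduction}
\label{sec:intro}

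The deferred acceptance (DA) algorithm of Gale and Shapley~\cite{GS62}
finds a stable matching in any marriage or college admissions market
with strict preferences. Its man-proposing version is strategyproof for
the men~\cite{DF81,Roth82}. It is even \emph{group strategyproof} for
them: no coalition of men can misreport so that every member is strictly
better off~\cite{DF81}. Roth showed that no stable mechanism is
strategyproof for both men and women~\cite{Roth82}, and that none is
strategyproof for colleges~\cite{Roth85}.

For strict preferences, two further bodies of work limit the damage done
by these impossibility results. The first describes who can manipulate.
A woman can secure her best stable partner and no one better, and no
coalition of men and women can give each member a partner better than
all of that member's stable partners; see Gale and
Sotomayor~\cite{GS85a,GS85b} and Demange, Gale, and
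Sotomayor~\cite{DGS87}. The second shows that few agents can manipulate
when preference lists are short. Roth and Peranson~\cite{RP99} observed
this in data. Immorlica and Mahdian~\cite{IM05} proved it for random
marriage markets, and Kojima and Pathak~\cite{KP09} proved it for random
college admissions markets.

When indifferences are allowed, one can break ties in a fixed manner and
run DA. The result is weakly stable, but it need not be Pareto-optimal.
Sotomayor~\cite{Sot11} proposed \emph{Pareto-stability}, the conjunction
of the two properties, and Erdil and Ergin~\cite{EE17} showed how to
attain it in polynomial time. Domani\c{c}, Lam, and Plaxton~\cite{DLP}
gave the first Pareto-stable mechanism that is strategyproof for one
side. It applies to stable marriage with incomplete weak preferences
(SMIW), and to college admissions with weak preferences (CAW) when the
colleges are minimally responsive or additive. The same authors later
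proved group strategyproofness~\cite{DLPgroup}, and Igarashi et
al.~\cite{Iga25} added a fairness guarantee for the colleges. Kawase and
Sato~\cite{KS26} obtained Pareto-stability and group strategyproofness
for colleges with arbitrary gross substitutes (GS) valuations.

The incentive guarantees just mentioned concern only the men or the
students; Kawase and Sato take the preferences of the colleges to be
public. This leaves a real gap. To achieve Pareto-optimality, a mechanism
has to resolve the ties of one agent in the light of the reports of
others, and doing so can create manipulations that have no counterpart
in DA. For example, suppose that the mechanism of~\cite{DLP} is run with
the rank-based utilities suggested there. A woman can then win an
indifferent man by overstating his rank, even if the acceptable pairs
form a path (Appendix~\ref{app:lower}).

This paper shows that both kinds of limit on manipulation can be had
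together with Pareto-stability and group strategyproofness for one side.
We are not aware of an earlier result of either kind for Pareto-stable
mechanisms with general indifferences on both sides. The mechanism that
we analyze is not new. It follows the procedure of Kawase and Sato, in
which students propose to whole tiers and the colleges respond by serial
dictatorship; they note that for stable marriage this is the algorithm
of~\cite{Iga25}. Our contribution is the analysis of the second side.

Our first main result, Theorem~\ref{thm:smiw}, holds for every SMIW
instance. If all members of a coalition of men and women gain by
misreporting, then the coalition contains no man, and one of its women
could do at least as well alone. The best partner that a woman can obtain
alone is the one she receives when the two sides exchange roles. It
follows that no coalition at all can gain at a profile without a certain
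kind of preference cycle, provided that no agent is indifferent between
a partner and being single. This covers the profiles at which one side
ranks its acceptable partners by a common weak order, and in particular
the dichotomous profiles studied by Bogomolnaia and Moulin~\cite{BM04}.

Our second main result, Theorem~\ref{thm:caw}, holds on the whole GS
domain. Let the preferences, including the ties, be chosen by an
adversary. Suppose that each of the $n$ students is acquainted with each
college independently with probability at most $d/n<1$, and that only
acquainted pairs can be matched. Then the expected number of colleges
that can gain by misreporting, even with full knowledge of the market,
is at most $d(1-d/n)^{-n}$. This bound tends to $de^d$ as $n$ grows, and
it does not depend on the number of colleges. For fixed $d$ it is optimal
up to a constant factor, whereas the corresponding quantity
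for~\cite{DLP} with rank-based utilities can be $\Omega(n)$. We also
bound the probability that any one college can gain. Our random model is
not comparable to those of~\cite{IM05,KP09}, in which strict lists of a
fixed length are drawn from a popularity distribution.

Several of our tools are adapted from earlier work. Representing each
tier by a separate bidder is an idea of~\cite{DLP}. Our argument for
coalitions examines a last proposal, as does the proof of the blocking
lemma in~\cite{GS85b}. Our probabilistic argument makes a comparison with
colleges that have no other applicants, an idea that goes back
to~\cite{IM05}. We do not follow rejection chains, however, because with
ties a single proposal can move many students. We use a counting lemma
instead. The other new ingredient is a symmetry between the two sides of
a marriage market that is not apparent in the algorithm.

Section~\ref{sec:auction} defines serial auctions, which describe one
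iteration of the mechanism. Section~\ref{sec:iterated} defines the
mechanism and proves the incentive lemmas that underlie both main
results. Sections~\ref{sec:smiw} and~\ref{sec:caw} treat stable marriage
and college admissions, respectively. Appendix~\ref{app:lower} contains
the lower bounds.

\section{Serial Auctions}
\label{sec:auction}

In this section, we study how the colleges divide a fixed set of
proposals. Section~\ref{sec:val} recalls the facts about valuations that
we need, and Section~\ref{sec:alloc} defines the auction.
Sections~\ref{sec:extend} and~\ref{sec:one} examine the effect of adding
proposals and the position of a single college.

Throughout, $P=\{p_1,\dots,p_n\}$ is a set of students and
$Q=\{q_1,\dots,q_m\}$ is a set of colleges. The indices are fixed before
any preferences are reported. The symbol $\bot$ stands for being
unmatched. We write $S+e$ for $S\cup\{e\}$ and $S-e$ for
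$S\setminus\{e\}$.

\subsection{Valuations}
\label{sec:val}

Let $E$ be a finite set. A function
$f\colon 2^E\to\mathbb{R}\cup\{-\infty\}$ that is finite somewhere is
\emph{M$^\natural$-concave} if, for all $X,Y\subseteq E$ and
$e\in X\setminus Y$, either
\[
f(X)+f(Y)\le f(X-e)+f(Y+e),
\]
or there is an $e'\in Y\setminus X$ such that
\[
f(X)+f(Y)\le f(X-e+e')+f(Y+e-e').
\]
This exchange property is equivalent to the GS condition of Kelso and
Crawford~\cite{KC82,FY03}. We use three standard facts about
M$^\natural$-concave functions~\cite[Chapter~6]{Mur03}.
\begin{itemize}
\item[(F1)] Provided that the result is finite somewhere, the class is
closed under multiplication by a positive number, addition of an additive
function, restriction to the subsets of a given set, and the convolution
$X\mapsto\max_{Y\subseteq X}\,(f(Y)+f'(X\setminus Y))$.
\item[(F2)] Such a function is submodular:
$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$.
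\item[(F3)] If $f(X)$ is finite and cannot be increased by adding,
deleting, or exchanging a single element, then $X$ maximizes $f$.
\end{itemize}

Each college $q$ has a \emph{valuation}, by which we mean an
M$^\natural$-concave function
$v_q\colon 2^P\to\mathbb{Z}\cup\{-\infty\}$ with $v_q(\emptyset)=0$. A
college has \emph{unit capacity} if every set of two or more students has
value $-\infty$; the exchange property then holds whatever the values of
the singletons. A college is \emph{single-minded} if one singleton has
positive value and every other nonempty set has value $-\infty$. To
\emph{close} a college is to give every nonempty set the value $-\infty$.

\subsection{Bidders and Allocations}
\label{sec:alloc}

A \emph{bidder} is a triple $(p,k,T)$, where $p$ is a student, $k$ is a
positive integer, and $T\subseteq Q+\bot$. We say that this bidder
belongs to $p$ and \emph{lists} the members of $T$. A \emph{(serial)
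auction} is a finite set of bidders in which any two bidders of the same
student have different second components and disjoint third components.
We order bidders by the index of their student, and then by their second
component. Given two distinct subsets of an ordered set, the
\emph{better} one is the one containing the first element of their
symmetric difference.

An \emph{allocation} $x$ of an auction $A$ assigns some of the bidders in
$A$, each to a member of $Q+\bot$ that it lists. It may assign several
bidders of the same student. We write $x(q)$ for the set of students with
a bidder assigned to $q$. A student has at most one bidder that lists
$q$, so we may also apply $v_q$ to sets of such bidders.

An allocation $x$ \emph{beats} an allocation $y$ if the vector
$(v_{q_1}(x(q_1)),\dots,v_{q_m}(x(q_m)))$ is lexicographically larger
than the corresponding vector for $y$, or if these vectors are equal and
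$x$ assigns a better set of bidders. An allocation that is not beaten is
\emph{optimal}. All optimal allocations of $A$ assign the same set of
bidders, which we denote by $\winners(A)$. We let
$\losers(A)=A\setminus\winners(A)$. An optimal allocation gives every
college a nonnegative value, since a college can always be left empty.
It also assigns every bidder that lists $\bot$.

It is often convenient to express this order by a single number. Give the
$i$th bidder of $A$ a bonus of $2^{-i}$. The \emph{score} of $x$ is
$\sum_j\lambda_jv_{q_j}(x(q_j))$ plus the bonuses of the assigned bidders.
We choose the weights $\lambda_j>0$ so that a difference in the value of
$q_j$ outweighs all bonuses and all finite differences at later colleges
together. Among allocations with finite values, $x$ then beats $y$ if and
only if $x$ has the larger score.

\subsection{Extending an Auction}
\label{sec:extend}

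The next lemma expresses the familiar fact that M$^\natural$-concavity
implies substitutability and the law of aggregate demand;
compare~\cite{HM05}.

\begin{lemma}
\label{lem:mono}
If $A\subseteq A'$ are auctions, then $\losers(A)\subseteq\losers(A')$
and $|\winners(A)|\le|\winners(A')|$.
\end{lemma}

\begin{proof}
We may assume that $A'=A+u$ with $u\notin A$. For $X\subseteq A'$, let
$f(X)$ be the largest score of an allocation of $A'$ that assigns exactly
the bidders in $X$, or $-\infty$ if there is none. Apart from the
bonuses, $f$ is the convolution of the functions $\lambda_jv_{q_j}$, each
restricted to the bidders that list $q_j$, and the zero function
restricted to the bidders that list $\bot$. Hence $f$ is
M$^\natural$-concave by (F1).

The sets $W=\winners(A)$ and $W'=\winners(A')$ are the unique maximizers
of $f$ among the subsets of $A$ and of $A'$, respectively. If
$u\notin W'$, then $W'=W$. Otherwise, the exchange property gives a set
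$U\subseteq W\setminus W'$ with $|U|\le1$ such that
\[
f(W')+f(W)\le f((W'-u)\cup U)+f((W+u)\setminus U).
\]
The first term on the right is at most $f(W)$, so the second is at least
$f(W')$. Thus $W'=(W+u)\setminus U$. Both claims hold in either case.
\end{proof}

A single-minded college is \emph{filled} in $A$ if it has positive value
in the optimal allocations of $A$. The following counting lemma is used
in the proofs of both main results.

\begin{lemma}
\label{lem:count}
If $A\subseteq A'$ are auctions, then at most
$|\winners(A')|-|\winners(A)|$ single-minded colleges are filled in $A'$
but not in $A$.
\end{lemma}

\begin{proof}
For each single-minded college $q$, introduce a new student with one
bidder $z_q$ that lists only $q$. Give $q$ the unit-capacity valuation in
which the student it wants has value $2$, the new student has value $1$,
and all others have value $-\infty$. Let $Z$ be the set of new bidders.

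Let $B$ be $A$ or $A'$. Extend each allocation of $B$ with finite values
to an allocation of $B\cup Z$ by assigning $z_q$ whenever $q$ is empty.
This extension preserves the order on allocations, and every optimal
allocation of $B\cup Z$ is such an extension. Therefore, under the new
valuations, the winners of $B\cup Z$ are the original winners of $B$
together with those $z_q$ for which $q$ is not filled in $B$.

Now apply Lemma~\ref{lem:mono} to $A\cup Z\subseteq A'\cup Z$. Its first
claim shows that every college filled in $A$ is filled in $A'$. Its
second claim then gives the stated bound.
\end{proof}

\subsection{The Position of a Single College}
\label{sec:one}

\begin{lemma}
\label{lem:change}
Let $x$ be an optimal allocation of $A$, and let $K$ be the set of
bidders that $x$ assigns to a college $q$.
\begin{enumerate}
\item[(1)] If $q$ is closed, then the restriction of $x$ to
$A\setminus K$ is an optimal allocation of $A\setminus K$.
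\item[(2)] Every bidder that wins $A$ when $q$ is closed also wins $A$
when $q$ has valuation $v_q$.
\item[(3)] If $v_q$ is replaced by a valuation whose only maximizer is
$x(q)$, then $x$ remains optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), an allocation that beat the restriction could be extended, by
assigning $K$ to $q$, to one that beats $x$. For (2), part (1) shows that
a loser of $A$ is a loser of $A\setminus K$ when $q$ is closed. By
Lemma~\ref{lem:mono}, it is a loser of $A$ when $q$ is closed.

For (3), suppose that $y$ beats $x$ after the replacement. The comparison
cannot be decided at $q$. Either it is decided before $q$, or it is
decided after $q$ and $y(q)=x(q)$. In both cases $y$ also beats $x$ under
the original valuations, a contradiction.
\end{proof}

Fix a college $q=q_j$. Let $g(A)$ be the lexicographically largest vector
of values that an allocation of $A$ can give to $q_1,\dots,q_{j-1}$. We
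call a set $K\subseteq A$ \emph{spare for $q$ in $A$} if
$g(A\setminus K)=g(A)$, and we call a bidder $u$ spare if $\{u\}$ is
spare. Subsets of spare sets are spare. Whether a set is spare for $q$
does not depend on $v_q$.

\begin{lemma}
\label{lem:spare}
Let $q$ be a college and let $A\subseteq A'$ be auctions.
\begin{enumerate}
\item[(1)] The set of bidders assigned to $q$ by an optimal allocation of
$A$ is spare for $q$, and it maximizes $v_q$ among the spare sets of
bidders that list $q$.
\item[(2)] A bidder that is spare for $q$ in $A$ is spare for $q$ in $A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
A set of bidders that list $q$ is spare exactly when it can be assigned
to $q$ by an allocation that gives the vector $g(A)$ to the earlier
colleges. This proves (1).

For (2), let $h(B)$, for $B\subseteq A'$, be the weighted sum of the
entries of $g(B)$, with the weights $\lambda_i$ chosen for $A'$. Then
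$h(B)=h(B')$ if and only if $g(B)=g(B')$. The function $h$ is finite and
nondecreasing. It is the convolution of the weighted valuations of the
earlier colleges with the zero function, so it is submodular by (F1) and
(F2). If $u$ is spare in $A$, then
$0\le h(A')-h(A'-u)\le h(A)-h(A-u)=0$.
\end{proof}

\section{Iterated Serial Auctions}
\label{sec:iterated}

In this section, we let the students reveal their bidders one tier at a
time. Section~\ref{sec:map} defines the mechanism. Its two lemmas
correspond to results of Kawase and Sato~\cite{KS26}, and we prove them
in the form that we need. Section~\ref{sec:coalition} treats coalitions
drawn from both sides. Section~\ref{sec:available} compares what a
college can obtain by lying with what it obtains by telling the truth.

A \emph{market} $M$ specifies a valuation for each college and a weak
order $\succeq_p$ on $Q+\bot$ for each student $p$. The \emph{list} of
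$p$ is his sequence of indifference classes, or \emph{tiers},
$T_p(1),T_p(2),\dots$, from the best one through the one containing
$\bot$. His $k$th bidder is $(p,k,T_p(k))$. We allow a list to be padded
with empty tiers. Their bidders can never be assigned, so padding has no
effect on any outcome below. For $R\subseteq P$, we write $M-R$ for the
market without the students in $R$.

A \emph{matching} is a map $\mu\colon P\to Q+\bot$, and $\mu(q)$ denotes
the set of students mapped to $q$. It is \emph{weakly stable} if
$\mu(p)\succeq_p\bot$ for all $p$, and there are no college $q$ and set
$S$ such that $v_q(S)>v_q(\mu(q))$ and $q\succ_p\mu(p)$ for all
$p\in S\setminus\mu(q)$. It is \emph{Pareto-optimal} if no matching is at
least as good for every student and college and strictly better for one
of them. It is \emph{Pareto-stable} if it has both properties.

A \emph{coalition} is a nonempty set of agents. It \emph{can gain} under
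a mechanism if its members have reports that, when everyone else is
truthful, make each member strictly better off than under truthful
reporting. A student may report any weak order, and a college may report
any valuation. An agent can gain if the coalition consisting of that
agent can gain.

\subsection{Mapping a Market to an Auction}
\label{sec:map}

A \emph{prefix} of $M$ is an auction that consists of an initial segment
of the bidders of each student. A prefix is \emph{exact} if every student
has exactly one winner in it, namely his last bidder in the prefix. An
optimal allocation of an exact prefix induces a matching, in which each
student goes where his winner is assigned. We say that a matching is
\emph{supported} in $M$ if it arises in this way.

\begin{algorithm}[ht]
\caption{}
\label{alg:main}
\begin{algorithmic}[1]
\Require A market $M$
\State $A\gets\emptyset$
\While{some student has no bidder in $\winners(A)$}
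  \State Add the next bidder of such a student to $A$.
\EndWhile
\State \Return the matching induced by an optimal allocation of $A$
\end{algorithmic}
\end{algorithm}

Our mechanism is Algorithm~\ref{alg:main}. All of our results hold for
any rule that resolves the choices it leaves open.

\begin{lemma}
\label{lem:final}
Algorithm~\ref{alg:main} ends with an exact prefix. This prefix is
contained in every prefix in which every student has a winner.
\end{lemma}

\begin{proof}
A bidder that lists $\bot$ always wins, so a student without a winner
always has a next bidder. When that bidder is added, his earlier bidders
are losers, and they remain losers by Lemma~\ref{lem:mono}. This proves
the first claim.

Let $B$ be a prefix in which every student has a winner. Suppose that the
algorithm adds a bidder outside $B$, and let the first such bidder belong
to $p$. Just before this step, $A$ is contained in $B$ and contains all
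of the bidders of $p$ in $B$. These bidders lose $A$, so they lose $B$ by
Lemma~\ref{lem:mono}, a contradiction.
\end{proof}

Thus all executions end with the same prefix, which we denote by
$\final(M)$. If we delete the bidders of a set $R$ of students from
$\final(M)$, then every other student retains a winner by
Lemma~\ref{lem:mono}. Hence
\begin{equation}
\label{eq:remove}
\final(M-R)\subseteq\final(M).
\end{equation}

The algorithm performs at most $n(m+1)$ iterations on unpadded lists.
Finding an allocation of maximum score is a valuated matroid intersection
problem, which can be solved in polynomial time given value
oracles~\cite{Mur96}. Only allocations with nonnegative values matter for
this purpose, so weights $\lambda_j$ of polynomial length suffice. The
running time is therefore polynomial in $n$, $m$, and the length of the
values.

\begin{lemma}
\label{lem:ps}
Every supported matching is Pareto-stable.
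\end{lemma}

\begin{proof}
Let $\mu$ be induced by an optimal allocation $x$ of an exact prefix $A$.
Lists end at the tier containing $\bot$, so $\mu(p)\succeq_p\bot$ for all
$p$. A student who prefers $q$ to $\mu(p)$ has a losing bidder in $A$
that lists $q$. If $q$ and $S$ violated weak stability, we could
therefore give $S$ to $q$ without affecting the other colleges, and the
result would beat $x$.

Now let $\mu'$ be at least as good as $\mu$ for everyone. Each student
$p$ has a bidder in $A$ that lists $\mu'(p)$, and assigning these bidders
accordingly gives an allocation $x'$. Since $x'$ does not beat $x$, no
college is strictly better off. If some student were strictly better off,
then by considering the first such student we would find that $x'$
assigns a better set of bidders than $x$. This is also impossible.
\end{proof}

\subsection{Coalitions}
\label{sec:coalition}

The next lemma strengthens group strategyproofness by allowing the
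students to enlist colleges of unit capacity.

\begin{lemma}
\label{lem:coalition}
Let $\mu$ be the output of Algorithm~\ref{alg:main} on $M$. Let $L$ be a
coalition of students and colleges that have unit capacity in $M$, let
$M'$ differ from $M$ only in the reports of $L$, and let $\mu'$ be
supported in $M'$. If every member of $L$ strictly prefers $\mu'$ to
$\mu$, then no student strictly prefers $\mu'$ to $\mu$. All of these
comparisons refer to the preferences in $M$.
\end{lemma}

\begin{proof}
Let $D$ be the set of students who strictly prefer $\mu'$, and suppose
that $D$ is nonempty. Let $A=\final(M)$, and let $\mu'$ be induced by an
optimal allocation $x'$ of an exact prefix $A'$ of $M'$. A student
outside $D$ is truthful and weakly prefers $\mu$, so all of his bidders
in $A$ belong to $A'$.

For $p\in D$, let $w_p$ be the last bidder of $p$ in $A$, and let $t_p$
be the earlier bidder that lists $\mu'(p)$. Fix an execution on $M$. Let
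$p^*$ be the member of $D$ whose bidder $w_{p^*}$ is added last, let
$A_0$ be the auction just before that step, and let $x_0$ be an optimal
allocation of $A_0$. Then $A_0$ contains every $t_p$. Moreover,
\begin{equation}
\label{eq:last}
\text{every winner of $A_0$ that belongs to a student in $D$ lies in }
\{w_p\mid p\in D-p^*\}.
\end{equation}

We first find valuations under which both $x_0$ and $x'$ are optimal. Let
$q$ be a college in $L$. Since $x_0$ assigns at most one bidder to $q$,
Lemma~\ref{lem:spare} gives $v_q(\mu(q))\ge v_q(x_0(q))$. Hence
\[
v_q(\mu'(q))>v_q(x_0(q))\ge0,
\]
and in particular $\mu'(q)$ is a singleton. Let $\tilde v_q$ agree with
$v_q$ on $\emptyset$, $x_0(q)$, and $\mu'(q)$, and equal $-\infty$
elsewhere. Give each college $q$ in $L$ the valuation $\tilde v_q$. The
allocation $x_0$ remains optimal for $A_0$, because its values are
unchanged and no value has increased. The allocation $x'$ remains optimal
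for $A'$ by Lemma~\ref{lem:change}(3). We use these valuations in the
rest of the proof.

Next we modify the two auctions so that their union is an auction. For
$p\in D$, let $s_p$ be the bidder obtained from $t_p$ by shrinking its
third component to $\{\mu'(p)\}$. Obtain $A_1$ from $A_0$ by replacing
each $t_p$ with $s_p$. This only removes options from losers, so
$\winners(A_1)=\winners(A_0)$.

Obtain $A_2$ from $A'$ by replacing all of the bidders of each $p\in D$
with the single bidder $s_p$. Identifying $s_p$ with the last bidder of
$p$ in $A'$ preserves the order of the bidders. It turns each allocation
of $A_2$ into an allocation of $A'$, and $x'$ is among the allocations
obtained. Thus $A_2$ has $n$ winners, one for each student.

Consider the auction $A_1\cup A_2$. Its bidders that belong to students
in $D$ all lie in $A_1$, so at most $|D|-1$ of them win, by
\eqref{eq:last} and Lemma~\ref{lem:mono}. Its other bidders all lie in
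$A_2$, so at most $n-|D|$ of them win. Hence $A_1\cup A_2$ has fewer
winners than $A_2$, contradicting Lemma~\ref{lem:mono}.
\end{proof}

\subsection{Available and Secure Applicants}
\label{sec:available}

An \emph{applicant} of a college $q$ is a student whose list contains
$q$. Let $N(q)$ denote the set of applicants, and let $M^q$ denote the
market $M$ with $q$ closed. We call an applicant $p$
\begin{itemize}
\item \emph{available} to $q$ in $M$ if his bidder that lists $q$ belongs
to $\final(M^q)$ and is spare for $q$ there;
\item \emph{secure} for $q$ in $M$ if he is available to $q$ in
$M-(N(q)-p)$;
\item \emph{fragile} for $q$ in $M$ if he is available but not secure,
and $v_q(\{p\})>0$.
\end{itemize}
The first two notions do not depend on the report of $q$. By
\eqref{eq:remove} and Lemma~\ref{lem:spare}(2), removing other students
cannot make an unavailable applicant available.

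\begin{lemma}
\label{lem:upper}
Whatever valuation $q$ reports, every student that
Algorithm~\ref{alg:main} matches to $q$ is available to $q$.
\end{lemma}

\begin{proof}
Let $M'$ be the market with the report of $q$. By
Lemma~\ref{lem:change}(2), every student has a winner in $\final(M^q)$
under the valuations of $M'$. Hence $\final(M')\subseteq\final(M^q)$ by
Lemma~\ref{lem:final}. By Lemma~\ref{lem:spare}, a bidder assigned to $q$
is spare in the first of these auctions, and therefore in the second.
\end{proof}

\begin{lemma}
\label{lem:lower}
Let $\mu$ be the output of Algorithm~\ref{alg:main} on $M$, and let $S$
be a set of secure applicants of $q$. Then $v_q(\mu(q))\ge v_q(S)$.
\end{lemma}

\begin{proof}
Let $A=\final(M)$, and let $K$ be the set of bidders assigned to $q$.
Consider a student $p\in S\setminus\mu(q)$, and let $u$ be his bidder
that lists $q$. Put $R=N(q)-p$, and obtain $B$ from $A$ by deleting the
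bidders of the students in $R$. Since $\mu(q)\subseteq R$, we have
$B\subseteq A\setminus K$.

When $q$ is closed, every student outside $R$ has a winner in
$A\setminus K$ by Lemma~\ref{lem:change}(1), and hence in $B$ by
Lemma~\ref{lem:mono}. Lemma~\ref{lem:final} now gives
\[
\final(M^q-R)\subseteq B\subseteq A\setminus K.
\]
Since $p$ is secure, $u$ belongs to $\final(M^q-R)$ and is spare there.
By Lemma~\ref{lem:spare}(2), it is spare in $A\setminus K$. As $K$ is
spare in $A$, it follows that $K+u$ is spare in $A$. By
Lemma~\ref{lem:spare}(1), no subset of $\mu(q)+p$ has a larger value than
$\mu(q)$.

This holds for every $p\in S\setminus\mu(q)$, and no subset of $\mu(q)$
has a larger value either. Applying (F3) to the restriction of $v_q$ to
the subsets of $\mu(q)\cup S$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:fragile}
If $q$ has no fragile applicant, then truthful reporting gives $q$ a set
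of maximum value among the sets of available applicants, and $q$ cannot
gain.
\end{lemma}

\begin{proof}
Let $S$ be a set of available applicants. By (F2), deleting a student $p$
with $v_q(\{p\})\le0$ does not decrease the value of a set. After all
such deletions from $S$, only secure applicants remain. The claims now
follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.
\end{proof}

\section{Stable Marriage with Indifferences}
\label{sec:smiw}

In an SMIW instance, $P$ is a set of men, $Q$ is a set of women, and each
agent has a weak order on the opposite side together with $\bot$. A
partner is \emph{acceptable} if he or she is at least as good as $\bot$.
We treat a woman $q$ as a college of unit capacity. She gives value
$-\infty$ to the unacceptable men, and her other values represent her
weak order, with $\bot$ at $0$. Which allocations are optimal does not
depend on the representation. In this section $\mu(q)$ denotes the
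partner of $q$, or $\bot$. Our definition of Pareto-stability reduces to
the usual one.

We can also treat the women as students and the men as colleges, keeping
the indices on both sides. We call the result the \emph{reverse market}.

\subsection{Symmetry}

The two sides play quite different roles in a serial auction.
Nevertheless, the supported matchings do not depend on which side
proposes.

\begin{lemma}
\label{lem:symmetry}
A matching is supported in an SMIW instance if and only if it is
supported in the reverse market.
\end{lemma}

\begin{proof}
In either market, a supported matching is one-to-one and pairs only
mutually acceptable agents. Let $\mu$ be a matching of this kind. Let $A$
be the prefix that contains the tiers of each man $p$ down to that of
$\mu(p)$, and let $x_\mu$ assign the last bidder of each man $p$ to
$\mu(p)$. Then $\mu$ is supported if and only if $x_\mu$ is optimal for
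$A$.

Define a bipartite graph $\Gamma$ as follows. For each agent $a$, there
is a \emph{node} $(a,k)$ for each tier $k$ of $a$ that is at least as
good as $\mu(a)$. Nodes $(p,k)$ and $(q,\ell)$ are adjacent if $q$ is in
tier $k$ of $p$ and $p$ is in tier $\ell$ of $q$. In addition, each node
whose tier contains $\bot$ has a pendant neighbor, which does not count
as a node. The nodes of the men correspond to the bidders of $A$. We
order the nodes on each side by the index of the agent, and then by tier.

The matching $\mu$ gives a matching $y_\mu$ of $\Gamma$, in which single
agents use their pendant edges. The nodes covered by $y_\mu$ are
precisely the last nodes of the agents. We claim that $x_\mu$ is optimal
if and only if the following condition holds:
\begin{itemize}
\item[$(*)$] on neither side does a matching of $\Gamma$ cover a better
set of nodes than $y_\mu$ does.
\end{itemize}
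Since $(*)$ treats the two sides alike, the claim implies the lemma.

First suppose that an allocation $x$ beats $x_\mu$. Form a matching $y$
of $\Gamma$ from the pairs of $x$ in which the woman is at least as well
off as in $\mu$. Add the pendant edges of the bidders that $x$ assigns to
$\bot$, and of the women $q$ whom $x$ leaves single and who are
indifferent between $\bot$ and $\mu(q)$. If every woman is indifferent
between $x$ and $x_\mu$, then on the side of the men $y$ covers exactly
the bidders assigned by $x$, which form a better set. Otherwise, the
first woman who is not indifferent is better off in $x$. Then $y$ covers
one of her earlier nodes, and it covers exactly the last node of each
woman before her. In both cases $(*)$ fails.

Conversely, suppose that a matching $y$ of $\Gamma$ covers a better set
of nodes on some side. Let $z$ be the first node on that side covered by
just one of $y$ and $y_\mu$; thus $y$ covers $z$. The symmetric
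difference of the two matchings contains a maximal alternating path from
$z$ to some vertex $z'$. Obtain $y'$ by switching $y_\mu$ along this
path. Then $y'$ covers $z$, and no vertex other than $z$ and $z'$ changes
its status. If $z'$ is a node on the opposite side, it becomes covered.
If $z'$ is a node on the same side, it becomes uncovered. In that case it
is covered by $y_\mu$ and not by $y$, so it comes after $z$.

Define an allocation $x$ from $y'$. Each woman receives the bidder, if
any, matched to her first covered node. Each bidder matched to its
pendant neighbor is assigned to $\bot$. We consider three cases.

Case 1: $z$ belongs to a woman. She is better off in $x$, and all women
before her are indifferent.

Case 2: $z$ belongs to a man and $z'$ is a node of a woman. She is better
off in $x$, and all other women are indifferent.

Case 3: $z$ belongs to a man and $z'$ is not a node of a woman. All women
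are indifferent. The set of assigned bidders gains $z$ and loses at most
one bidder, which comes after $z$.

In each case $x$ beats $x_\mu$, proving the claim.
\end{proof}

\subsection{Incentives}

For the rest of this section, $\mu$ is the output of
Algorithm~\ref{alg:main} on the true instance, and $\nu$ is its output on
the reverse market.

\begin{lemma}
\label{lem:reach}
Every man weakly prefers $\mu$ to $\nu$, and every woman weakly prefers
$\nu$ to $\mu$. If $\nu(q)$ is a man, and $q$ alone changes her report by
ranking him above $\bot$ and all other men below $\bot$, then
Algorithm~\ref{alg:main} matches $q$ to $\nu(q)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:symmetry}, $\nu$ is induced by an optimal allocation
$x$ of an exact prefix $B$. Lemma~\ref{lem:final} gives
$\final(M)\subseteq B$, which proves the claim about the men. The claim
about the women is symmetric.

Let $M'$ be the instance with the changed report, in which $q$ is
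single-minded. By Lemma~\ref{lem:change}(3), $x$ remains optimal, so $B$
is exact in $M'$ and $q$ is filled in $B$. We have
$\final(M')\subseteq B$, and both auctions have $n$ winners. By
Lemma~\ref{lem:count}, $q$ is filled in $\final(M')$.
\end{proof}

\begin{theorem}
\label{thm:smiw}
Algorithm~\ref{alg:main} is a polynomial-time Pareto-stable mechanism for
SMIW with the following properties at every instance.
\begin{enumerate}
\item[(1)] No coalition that contains a man can gain, whether or not it
also contains women.
\item[(2)] The best outcome that a woman $q$ can obtain by her own report
is $\nu(q)$, up to indifference. Thus she can gain if and only if
$\nu(q)\succ_q\mu(q)$.
\item[(3)] Whenever all members of a coalition gain by a joint report,
one of its women can do at least as well by misreporting alone.
\end{enumerate}
\end{theorem}

\begin{proof}
The running time and Pareto-stability were established in
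Section~\ref{sec:map}. Suppose that a coalition $L$ changes the instance
to $M'$, and that all of its members strictly prefer the new output
$\mu'$ to $\mu$. By Lemma~\ref{lem:coalition}, $L$ contains no man. This
proves (1).

By Lemma~\ref{lem:symmetry}, $\mu'$ is supported in the reverse market of
$M'$. Apply Lemma~\ref{lem:coalition} to the reverse markets, in which
the members of $L$ are students. We find that they cannot all strictly
prefer $\mu'$ to $\nu$. Hence some $q\in L$ satisfies
\[
\nu(q)\succeq_q\mu'(q)\succ_q\mu(q).
\]
By Lemma~\ref{lem:reach}, she can obtain $\nu(q)$ alone, which proves
(3).

Taking $L=\{q\}$ shows that no profitable report gives $q$ a partner
better than $\nu(q)$. Neither does any other report, since
$\nu(q)\succeq_q\mu(q)$. If $\nu(q)\succ_q\mu(q)$, she can obtain
$\nu(q)$ by Lemma~\ref{lem:reach}; otherwise, truthful reporting is
already as good. This proves (2).
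\end{proof}

A \emph{conflict cycle} is a cyclic sequence of distinct agents,
alternately men and women, in which each agent finds both neighbors
acceptable and weakly prefers the successor to the predecessor, and in
which this preference is strict for at least one man and at least one
woman.

\begin{corollary}
\label{cor:cycle}
Suppose that the true instance has no conflict cycle, and that no agent
is indifferent between a partner and $\bot$. Then no coalition can gain
under Algorithm~\ref{alg:main}.
\end{corollary}

\begin{proof}
If some coalition can gain, then $\nu(q)\succ_q\mu(q)$ for some woman $q$
by Theorem~\ref{thm:smiw}. By Lemma~\ref{lem:reach}, every man matched in
$\nu$ is matched in $\mu$, and every woman matched in $\mu$ is matched in
$\nu$. So the two matchings have the same size and match the same agents,
and $q$ lies on a cycle of their symmetric difference. On this cycle the
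men weakly prefer $\mu$ and the women weakly prefer $\nu$. Some man on it
strictly prefers $\mu$, since otherwise switching along the cycle would
be a Pareto improvement of $\mu$. Thus it is a conflict cycle.
\end{proof}

There is no conflict cycle if the agents on one side rank their
acceptable partners by a common weak order, or if all agents rank their
acceptable partners by a common weight on the pairs. In these cases the
relevant comparisons around a cycle must all be ties. Note that the
corollary places no restriction on the misreports.

\section{College Admissions with Indifferences}
\label{sec:caw}

We now return to colleges with arbitrary GS valuations. The CAW model is
a special case. Given a capacity $c_q$ and integer utilities $\psi_q$
that represent the ranking of $q$, with $\psi_q(\bot)=0$, we let
\begin{equation}
\label{eq:additive}
v_q(S)=
\begin{cases}
\sum_{p\in S}\psi_q(p)&\text{if }|S|\le c_q,\\
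-\infty&\text{otherwise.}
\end{cases}
\end{equation}
This valuation preserves the weak and strict comparisons implied by
responsiveness, so Pareto-stability for it implies Pareto-stability for
minimally responsive preferences~\cite[Section~2.3]{KS26}.

\subsection{Random Acquaintance}
\label{sec:random}

Fix an arbitrary market $M$ and probabilities $\rho_{pq}\le\rho<1$, and
let $d=n\rho$. Let $G$ be a random bipartite graph that contains each
pair $(p,q)$ independently with probability $\rho_{pq}$. In the
\emph{random acquaintance market} $M[G]$, agents who are not adjacent in
$G$ are unacceptable to each other, and preferences are otherwise as in
$M$. Thus each college has at most $d$ applicants in expectation. A
college may choose its misreport after seeing $G$ and all preferences.

We keep the tier numbers of $M$ in $M[G]$, so some tiers may be empty. We
may assume that $\rho_{pq}=0$ whenever $q$ is not on the list of $p$ in
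$M$. Then $N(q)$ is the set of neighbors of $q$ in $G$.

Let $G_q$ be $G$ without the edges at $q$. For $R\subseteq P-p$, let
$X_{pq}(R)$ be $1$ if $p$ is available to $q$ in $M[G_q+(p,q)]-R$, and
$0$ otherwise. The function $X_{pq}$ is determined by $G_q$, so it is
independent of $N(q)$. It is nonincreasing in $R$, as observed in
Section~\ref{sec:available}. Because $q$ is closed in the definition of
availability, it does not matter which other students list $q$. Hence an
applicant $p\notin R$ is available to $q$ in $M[G]-R$ if and only if
$X_{pq}(R)=1$. Consequently, if $v_q(\{p\})>0$ in $M$, then
\begin{equation}
\label{eq:fragile}
\Pr[p\text{ is fragile for }q]
=\rho_{pq}\Pr[X_{pq}(\emptyset)=1\text{ and }X_{pq}(N(q)-p)=0].
\end{equation}
For all other pairs, the left side is zero.

\begin{lemma}
\label{lem:total}
The expected number of pairs $(p,q)$ such that $p$ is fragile for $q$ in
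$M[G]$ is at most $d(1-\rho)^{-n}$.
\end{lemma}

\begin{proof}
We consider only pairs with $v_q(\{p\})>0$ in $M$. Let $R$ be a random
set that contains each student independently with probability $\rho$,
and that is independent of $G$. Put
\[
\gamma_{pq}=\Pr[X_{pq}(\emptyset)=1\text{ and }X_{pq}(R-p)=0].
\]
The set $R-p$ stochastically dominates $N(q)-p$ under inclusion, and both
sets are independent of $G_q$. Since $X_{pq}$ is nonincreasing, the
probability in \eqref{eq:fragile} is at most $\rho_{pq}\gamma_{pq}$.

Let $E_{pq}$ be the event that $N(q)=\{p\}$, $p\notin R$,
$X_{pq}(\emptyset)=1$, and $X_{pq}(R-p)=0$. By independence,
\[
\Pr[E_{pq}]
=\rho_{pq}\Bigl(\prod_{p'\ne p}(1-\rho_{p'q})\Bigr)(1-\rho)\gamma_{pq}
\ge(1-\rho)^n\rho_{pq}\gamma_{pq}.
\]

We claim that, for each outcome of $G$ and $R$, at most $|R|$ of the
events $E_{pq}$ occur. Distinct events that occur involve distinct
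colleges. Suppose that $E_{pq}$ occurs. Then $q$ is single-minded in
$M[G]$. Its only applicant $p$ is secure, so $q$ is filled in
$\final(M[G])$ by Lemma~\ref{lem:lower}. On the other hand, $p$ is not
available in $M[G]-R$, so $q$ is not filled in $\final(M[G]-R)$ by
Lemma~\ref{lem:upper}. These two auctions are nested by
\eqref{eq:remove}, and they have $n$ and $n-|R|$ winners. The claim
follows from Lemma~\ref{lem:count}.

Taking expectations, we obtain
\[
(1-\rho)^n\sum_{p,q}\rho_{pq}\gamma_{pq}
\le\sum_{p,q}\Pr[E_{pq}]\le\mathbb{E}|R|=d.\qedhere
\]
\end{proof}

Lemma~\ref{lem:total} leaves open the possibility that one particular
college usually has a fragile applicant. The next lemma addresses each
college separately.

\begin{lemma}
\label{lem:each}
Suppose that each student is isolated in $G$ with probability at least
$\delta>0$. Then each college has a fragile applicant with probability at
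most $d^2/\sqrt{2\delta n}$.
\end{lemma}

\begin{proof}
Fix $p$ and $q$, and obtain $G'$ from $G_q$ by deleting all edges at the
students in $N(q)-p$. The bidders of a student without edges list no
college, so his presence does not affect availability. Thus
$X_{pq}(N(q)-p)$ is the same function of $G'$ as $X_{pq}(\emptyset)$ is
of $G_q$. By monotonicity, the probability on the right side of
\eqref{eq:fragile} is the difference between the expectations of these
two indicators. It is therefore at most the total variation distance
between the distributions of $G'$ and $G_q$.

In each of the two graphs, the neighborhoods of the students are
independent. The neighborhood of $p$ is the same in both. For $p'\ne p$,
let $\pi$ be the distribution of his neighborhood in $G_q$, and let
$r=\rho_{p'q}$. His neighborhood in $G'$ has distribution
$\pi'=(1-r)\pi+r\mathbf{1}_{\emptyset}$, where $\mathbf{1}_{\emptyset}$
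is the point mass at the empty set. Using $\ln t\le t-1$ and
$\pi(\emptyset)\ge\delta$, we bound the relative entropy by
\[
\sum_S\pi'(S)\ln\frac{\pi'(S)}{\pi(S)}
\le\sum_S\frac{(\pi'(S)-\pi(S))^2}{\pi(S)}
=r^2\,\frac{1-\pi(\emptyset)}{\pi(\emptyset)}
\le\frac{\rho^2}{\delta},
\]
where the sums range over the support of $\pi$. Relative entropy is
additive over independent coordinates. Pinsker's inequality states that
the total variation distance is at most the square root of half the
relative entropy~\cite{CT06}, so that distance is at most
$\rho\sqrt{n/(2\delta)}$. Summing \eqref{eq:fragile} over $p$ gives at
most $d\rho\sqrt{n/(2\delta)}=d^2/\sqrt{2\delta n}$.
\end{proof}

\begin{theorem}
\label{thm:caw}
Suppose that the students have weak preferences and the colleges have GS
valuations. Algorithm~\ref{alg:main} is a Pareto-stable mechanism that
runs in polynomial time given value oracles, and it has the following
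properties.
\begin{enumerate}
\item[(1)] In every market, it is group strategyproof for the students.
More generally, no coalition of students and unit-capacity colleges that
contains a student can gain.
\item[(2)] In every random acquaintance market with $n$ students and edge
probabilities at most $d/n<1$, the expected number of colleges that can
gain is at most $d(1-d/n)^{-n}$.
\item[(3)] If, in addition, each student is isolated with probability at
least $\delta>0$, then each college can gain with probability at most
$d^2/\sqrt{2\delta n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The running time and Pareto-stability were established in
Section~\ref{sec:map}, and (1) follows from Lemma~\ref{lem:coalition}. By
Lemma~\ref{lem:fragile}, a college that can gain has a fragile applicant.
Hence (2) and (3) follow from Lemmas~\ref{lem:total} and~\ref{lem:each}.
\end{proof}

\subsection{Further Discussion}

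For fixed $d$, the bound in Theorem~\ref{thm:caw}(2) tends to $de^d$.
Proposition~\ref{prop:all} shows that it cannot be replaced by a bound
that tends to zero. We do not claim that its dependence on $d$ is
optimal, and it says nothing about dense markets. Part (3) remains useful
when the colleges grow. If $\rho=k/m\le1/2$ for a constant $k$, then we
may take $\delta=e^{-2k}$, and the probability that a given college can
gain tends to zero whenever $d=o(n^{1/4})$.

In the CAW model, these bounds do not depend on the colleges comparing
groups additively. If $q$ has valuation \eqref{eq:additive} and no
fragile applicant, then Lemma~\ref{lem:fragile} shows that it receives
its highest-ranked available applicants, up to its capacity and up to
ties. By Lemma~\ref{lem:upper}, no report of a different ranking or
capacity can then help it under any responsive preference.

For stable marriage, the two theorems combine. In a random acquaintance
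market there is a set of women, of expected size at most
$d(1-d/n)^{-n}$, that meets every coalition that can gain. The reduction
from coalitions to individuals does not extend to colleges with several
seats. Suppose that $q_1$ and $q_2$ each have two seats, that student
$p_i$ finds both acceptable and prefers $q_i$, and that $q_i$ values
$p_i$ at $1$ and the other student at $2$. Only $p_i$ is available to
$q_i$, so neither college can gain alone. Both gain if each $q_i$
declares $p_i$ unacceptable.

\appendix

\section{Discussion of Other Mechanisms}
\label{app:lower}

In this appendix, we prove the two lower bounds mentioned in
Section~\ref{sec:intro}. We fix $d>0$ and consider random acquaintance
markets with $n$ men, $n$ women, and all edge probabilities equal to
$\rho=d/n$. Asymptotic statements refer to $n\to\infty$.

\begin{proposition}
\label{prop:all}
There are strict preferences for which, under every weakly stable
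mechanism, the expected number of agents who can gain is at least
$d^4e^{-4d}/16-o(1)$.
\end{proposition}

\begin{proof}
Call a component of $G$ \emph{opposed} if it is a cycle of length four
that can be oriented so that every agent strictly prefers the successor
to the predecessor. This is the standard instance with two stable
matchings, one preferred by both men and the other by both women. If any
of the four agents declares his or her second choice unacceptable, then
the matching preferred by that agent is the only stable one. Hence,
whichever matching the mechanism selects, two agents in the component can
gain.

Choose the preferences independently and uniformly among the strict
orders in which every partner is acceptable. A given cycle of length four
can be oriented as required with probability $1/8$. The expected number
of opposed components is therefore
\[
\frac18\binom n2^2\rho^4(1-\rho)^{4(n-2)}
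=\frac{d^4e^{-4d}}{32}+o(1).
\]
Some fixed choice of preferences attains at least this expectation over
$G$.
\end{proof}

The mechanism of Domani\c{c}, Lam, and Plaxton~\cite{DLP} also reveals
one tier at a time, but it resolves each auction by a maximum-weight
matching. The weight of an edge is the utility that the woman assigns to
the man. Their theorems permit any fixed way of assigning utilities, and
the one that they suggest is the rank-based formula
\[
\psi_q(p)=|\{p'\in P+\bot\mid p\succeq_q p'\}|
-|\{p'\in P+\bot\mid\bot\succeq_q p'\}|.
\]
The next proposition shows that Theorem~\ref{thm:caw}(2) does not follow
from Pareto-stability and group strategyproofness for the men.

\begin{proposition}
\label{prop:rank}
There are weak preferences for which, under the mechanism of~\cite{DLP}
with rank-based utilities, the expected number of women who can gain is
$\Omega(n)$.
\end{proposition}

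\begin{proof}
Consider a component of $G$ that is a path $r,b,q,p,q',b',r'$, in which
$b$, $p$, and $b'$ are men. Suppose that $b$ prefers $r$ to $q$, that
$b'$ prefers $r'$ to $q'$, that $q$ prefers $b$ to $p$, that $q'$ prefers
$b'$ to $p$, and that $p$ is indifferent between $q$ and $q'$. Suppose
also that every agent strictly prefers each neighbor to $\bot$.

The men $b$ and $b'$ are matched to their first choices and never reveal
another tier. Both $q$ and $q'$ assign utility $1$ to $p$, and one of
them is left single. If she reverses the order of her two acceptable men,
then her utility for $p$ becomes $2$, and the maximum-weight matching
gives $p$ to her. Thus each such component contains a woman who can gain.

Let each agent place each agent on the other side, independently and
uniformly, in one of two tiers above $\bot$. A given path on seven agents
is a component of $G$ with probability at least $\rho^6(1-\rho)^{7n}$,
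and it has the preferences described above with probability $2^{-9}$.
There are $\Theta(n^7)$ such paths, so the expected number of these
components is $\Omega(n)$. Again, some fixed choice of preferences
attains at least this expectation over $G$.
\end{proof}

\end{document}
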